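# A Short Proof of the 1/K Expressivity Law for Diffusion Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion policy draws its action from the endpoint of a stochastic differential equation. Vu, Xu, Zhang and Zhang proved that, with a $K$-Lipschitz drift and nondegenerate noise, the best attainable value gap has order $1/K$. Their lower bound rests on Fokker–Planck smoothing for one class of volatilities and on an estimate of Krylov for another. We prove it for both classes with one application of Itô's formula, to a Gaussian kernel whose center follows the drift backward from the target. The result holds for every $K\ge1$ and every atomless initial law. We also revisit their finite-sample oracle inequality. We show that it is false under its stated hypotheses, and we give a short proof of the same bound after either of two small repairs.

## 1 Introduction

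In continuous-action reinforcement learning, optimal policies can usually be taken deterministic, whereas a diffusion policy keeps injecting noise until its action is drawn. The drift has to contract that noise, and its Lipschitz constant $K$ limits how quickly it can do so. Vu, Xu, Zhang and Zhang [7] made this precise. Mean reversion achieves squared error $O(1/K)$, and no $K$-Lipschitz drift does better. They then balanced this error against the cost of learning the drift from $n$ trajectories.

The upper bound is a direct computation. The lower bound takes up most of [7, Appendix A], and it passes through estimates on the terminal law that are much finer than the conclusion. We ask two questions:

1. **Expressivity:** Does the $1/K$ law follow from elementary stochastic calculus?
2. **Estimation:** Which hypotheses does the finite-sample bound need?

### 1.1 Our contributions

First, we reprove the sharp expressivity theorem [7, Proposition 3.3 and Theorem 3.4], which we take as the main theorem of that paper. We prove it at full strength and under slightly weaker assumptions (Theorem 3.3). The complete argument is in Appendices A.2 and A.3. It needs no density estimate, Nash inequality, mollification or Krylov estimate, and it does not treat dimension one separately.

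Second, we examine the other principal result of [7], the oracle inequality [7, Theorem 4.2]. This one cannot be proved as stated: Proposition 4.1 is a counterexample. Theorem 4.2 proves the same bound under the original hypotheses for maximization over a finite net. It also proves it for the original estimator under a stronger moment condition on the simulator.

### 1.2 Related literature

**Diffusion policies.** The model, the mean-reverting construction and the passage from localization to value are from [7], which contains the only earlier proof of the lower bound that we know. That proof rescales the last time window of length $1/K$ around a forward trajectory of the drift. For deterministic volatility, it bounds the density through an $L^2$ estimate, Nash's inequality, duality and three approximation steps. For state-dependent volatility, it combines Krylov's lower bound on hitting probabilities with a pigeonhole argument. Each case has its own short-time argument.

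**Gaussian barriers.** Bounding small-ball probabilities by a Gaussian supersolution is a known technique. The closest instance is Hu, Wang and Zheng [3, Lemma 3.4 and Theorem 3.7], for bounded drift and volatility. The exponents $d\kappa/(2\Lambda)$ and $1/2$ used below occur in work on controlled martingales by Armstrong and Trokhimtchouk [1] and Armstrong and Zeitouni [2]. We move the center of the barrier backward along the drift and fit its variance to $K$. One inequality then covers unbounded drifts, both volatility classes and all horizons.

**Policy search with shared randomness.** The estimator of [7] is of the type studied by Ng and Jordan [5], whose Theorem 2 shows that an irregular simulator can defeat uniform convergence. Our counterexample produces this effect with a mean-square Lipschitz simulator, using the textbook Sobolev function with a dense set of spikes. The positive result uses classical chaining, the interpolation network of Yarotsky [8], and the usual covering argument for sparse networks, as in [6].

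### 1.3 Roadmap

Section 2 fixes the model. Sections 3 and 4 state the expressivity and estimation results, and Appendices A and B prove them. We write $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

## 2 Preliminaries on MDPs and diffusion policies

**Markov decision process.** Let $\mathcal X$ be the state space and $\mathbb R^d$ the action space. The transition kernel is $P$, the reward $r$ is bounded, the discount is $\gamma\in[0,1)$, and the initial law is $\rho$. Put $b=\|r\|_\infty/(1-\gamma)$. As in [7], the optimal value $V^\star$ is measurable, and there is a measurable optimal selector $g^\star$. The Bellman gap is
$$\Delta(x,a)=V^\star(x)-Q^\star(x,a)\ge0,\qquad Q^\star=r+\gamma PV^\star .$$
Its zero set $A^\star(x)$ contains $g^\star(x)$.

For bounded measurable $W$ and any policy $\pi$, telescoping gives the performance-difference identity (cf. [4])
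$$W(\rho)-V^\pi(\rho)=\mathbb E^\pi_\rho\sum_{j\ge0}\gamma^j\big[W(X_j)-r(X_j,A_j)-\gamma PW(X_j,A_j)\big].\tag{2.1}$$
In particular,
$$V^\star(\rho)-V^\pi(\rho)=\mathbb E^\pi_\rho\sum_{j\ge0}\gamma^j\Delta(X_j,A_j).\tag{2.2}$$

**Diffusion policy.** At state $x$, the action is the value $\bar a_T$ of a weak solution of
$$d\bar a_t=f(t,\bar a_t,x)\,dt+\sigma(t,\bar a_t,x)\,dB_t,\qquad \bar a_0\sim\mu_0.\tag{2.3}$$
The coefficients are measurable, $f$ is $K$-Lipschitz in $a$, and $f(\cdot,0,x)$ is locally integrable. We write $V(f)$ for the value of this policy started from $\rho$, and $m_2=\int\|a\|^2d\mu_0$.

**Assumption 2.1 (Volatility).** For some $\kappa>0$, one of the following holds.

- **(A1)** $\kappa I\preceq\sigma\sigma^\top\preceq\Lambda I$ everywhere, for some $\Lambda<\infty$.
- **(A2)** $\sigma=\sigma(t)$ is deterministic and locally square-integrable, and $\sigma\sigma^\top\succeq\kappa I$ for almost every $t$.

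## 3 Expressivity of diffusion policies

### 3.1 Upper bound by mean reversion

For measurable $h:\mathcal X\to\mathbb R^d$ and $T>0$, let
$$f_h(t,a,x)=K\Big(\frac{h(x)}{1-e^{-KT}}-a\Big).$$
We include the easy half of the law [7, Lemma 3.1 and Theorem 3.2] for completeness.

**Lemma 3.1 (Upper bound).** *Assume (A1) and $m_2<\infty$. Under the drift $f_h$,*
$$\mathbb E\|\bar a_T-h(x)\|^2\le e^{-2KT}m_2+\frac{d\Lambda}{2K}(1-e^{-2KT}).$$
*Now fix $T$. If $\Delta(x,a)\le L_Q\|a-g^\star(x)\|^2$, then $V^\star(\rho)-V(f_{g^\star})=O(1/K)$. If instead, for each $x$, the reward and the kernel (in total variation) are continuous in $a$ at $g^\star(x)$, then $V(f_{g^\star})\to V^\star(\rho)$ as $K\to\infty$.*

See Appendix A.1 for the proof.

### 3.2 Lower bound by Gaussian comparison

Let $\Sigma_t=\sigma\sigma^\top(t,\bar a_t,x)$. Assumption 2.1 provides a constant $\alpha>0$ and a deterministic, locally integrable function $\lambda$ such that, for almost every $t$,
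$$\lambda(t)\ge\kappa,\qquad\Sigma_t\preceq\lambda(t)I,\qquad\operatorname{tr}\Sigma_t\ge2\alpha\lambda(t).\tag{3.1}$$
Under (A1), take $\lambda=\Lambda$ and $\alpha=d\kappa/(2\Lambda)$. Under (A2), take $\lambda(t)$ to be the largest eigenvalue of $\Sigma_t$, and $\alpha=1/2$. We use nothing else about $\sigma$.

Two quantities measure the noise that survives until time $T$ and the concentration of the initial law:
$$S=\int_0^Te^{-2K(T-t)}\lambda(t)\,dt,\qquad \omega(v)=\sup_{y\in\mathbb R^d}\int e^{-\|a-y\|^2/(2v)}\mu_0(da).$$

**Lemma 3.2 (Gaussian comparison).** *Under (3.1), for all $T\ge0$, $z\in\mathbb R^d$ and $w>0$,*
$$\mathbb E\,e^{-\|\bar a_T-z\|^2/(2w)}\le\Big(\frac{w}{w+S}\Big)^{\alpha}\,\omega\big(e^{2KT}(w+S)\big).\tag{3.2}$$

Both factors are at most one. When $w$ is a small multiple of $1/K$, one of them is small, whatever the horizon. A union bound then gives the main theorem.

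**Theorem 3.3 (Matching lower bound).** *Let Assumption 2.1 hold, and let $\mu_0$ have no atoms. Fix $J\ge1$ and $R>0$. There is $c>0$, depending only on $J,R,\kappa,\mu_0$ and, under (A1), on $d,\Lambda$, such that the following hold for every $K\ge1$, every $T\ge0$ and every drift as in (2.3).*

*(i) For each state $x$ and each $\mathcal Z\subset\mathbb R^d$ with $1\le|\mathcal Z|\le J$,*
$$\mathbb E\big[\operatorname{dist}(\bar a_T,\mathcal Z)^2\wedge R^2\big]\ge\frac cK.$$

*(ii) Suppose that $|A^\star(x)|\le J$ and $\Delta(x,a)\ge\nu\,(\operatorname{dist}(a,A^\star(x))^2\wedge R^2)$ for all $x,a$ and some $\nu>0$. Then*
$$V^\star(\rho)-V(f)\ge\frac{c\,\nu}{(1-\gamma)K}.$$

Appendices A.2 and A.3 prove the lemma and the theorem.

**Remark 3.1.**

(i) **Scope.** Absolutely continuous laws have no atoms, so Theorem 3.3 contains [7, Proposition 3.3 and Theorem 3.4]. Those results also require $K$ to exceed a threshold.

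(ii) **Burn-in.** If $T\ge1/K$, the second case in Appendix A.3 cannot occur. The theorem then holds for every initial law, with $c$ independent of that law. This recovers the burn-in corollary of [7].

(iii) **Sharpness.** Equality holds in (3.2) when $f=-Ka$, $\sigma=\sqrt\Lambda I$, $\lambda=\Lambda$, $\alpha=d/2$, $z=0$, and $\mu_0$ is a centered isotropic Gaussian.

## 4 The approximation–estimation trade-off

We recall the setting of [7, Section 4], where $\mathcal X=[0,1]^m$ and $T>0$.

**Assumption 4.1 (Environment).** Condition (A1) holds and $m_2<\infty$. The selector satisfies $\|g^\star\|_\infty\le R_0$ and $\operatorname{Lip}(g^\star)\le L_g$, and $\Delta(x,a)\le L_Q\|a-g^\star(x)\|^2$. The maps $r$ and $\sigma$ are Lipschitz in $(x,a)$, with constants $L_r$ and $L_\sigma$. Transitions are simulated by a measurable map $\Phi$, with $\Phi(x,a,U)\sim P(\cdot|x,a)$ for $U$ uniform on $[0,1]$. For $q=2$,
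$$\|\Phi(x,a,U)-\Phi(x',a',U)\|_q\le e^{qL_P}\big(\|x-x'\|+\|a-a'\|\big).\tag{4.1}$$

**ReLU drifts.** For $s\ge1$ and a large absolute constant $C_0$, set
$$p_3=C_0^md(m+d+1)s,\qquad p_1=p_3\log(es),\qquad p_2=C_0^m\log(es),$$
$$p_4=\frac{C_0^m\{1+\sqrt d(R_0+L_g)\}(1+s)^{C_0^m}}{1-e^{-T}}.$$
Fix $\ell_1\ge\sqrt dR_0/(1-e^{-T})$ and $\ell_2\ge C_0^m\sqrt dL_g/(1-e^{-T})$. For $K\ge1$, the class $\mathcal F$ consists of the drifts $K\Psi$, where $\Psi(t,a,x)$ is a ReLU network such that:

- it has at most $p_1$ nonzero parameters, depth at most $p_2$, width at most $p_3$, and parameters bounded by $p_4$;
- it is $1$-Lipschitz in $a$ and $\ell_2$-Lipschitz in $x$, and $\|\Psi(t,0,x)\|\le\ell_1$.

**Samples.** One sample consists of independent variables $X_0\sim\rho$ and $(\zeta_j,B_j,U_j)_{j\ge0}$. Here $\zeta_j\sim\mu_0$, $B_j$ is a Brownian motion, and $U_j$ is uniform. The action $A_j^f$ is the endpoint of (2.3) at state $X_j^f$, started at $\zeta_j$ and driven by $B_j$. The next state is $X^f_{j+1}=\Phi(X_j^f,A_j^f,U_j)$.

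The empirical value $\widehat V_n(f)$ averages $\sum_j\gamma^jr(X_j^f,A_j^f)$ over $n$ independent samples, shared by all $f$. Where SDE solutions are defined only almost surely, we take a separable version of $\widehat V_n-V$, as the argument of [7] also requires.

Let $H\ge1$ be the least integer with $\gamma^H\le1/(8\sqrt n)$. For a constant $C_3\ge e$, put
$$D=(m_2+K^2\ell_1^2T^2+d\Lambda T)^{1/2},\qquad L=C_3\big[1+(1+\ell_2)\sqrt{KT}e^{C_3KT}\big].$$
The logarithmic factor of [7] is
$$\Gamma=\log\Big(1+2C_3Hn^2\big\{1+T+\sqrt m+b\sqrt HDe^{C_3KT}\big\}(p_1p_4)^{p_2+2}L^H\Big).$$
For $\delta\in(0,1)$, write $\mathcal E=p_1\Gamma+\log(2/\delta)$. Theorem 4.2 of [7] concerns a maximizer $\widehat f$ of $\widehat V_n$ over $\mathcal F$, or an $n^{-1/2}$-maximizer if none exists. It asserts that, with probability at least $1-\delta$,
$$V^\star(\rho)-V(\widehat f)\le C\Big[e^{-2KT}m_2+\frac{d\Lambda}K+C_0^mmdL_g^2s^{-2/m}+b\sqrt{\frac{\mathcal E}n}+b\frac{\mathcal E}n\Big].\tag{4.2}$$
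Here and below, $C$ depends only on $L_Q,L_r,L_\sigma,L_P,\Lambda,\gamma$, and may change between occurrences.

**Proposition 4.1 (Mean-square stability is insufficient).** *There is a model satisfying Assumption 4.1, with Gaussian $\mu_0$ and $L_g=0$, that has the following property. For all large $K$ and all $s\ge1$, any $n^{-1/2}$-maximizers $\widehat f_n$ over $\mathcal F$ satisfy*
$$\liminf_{n\to\infty}\big(V^\star(\rho)-V(\widehat f_n)\big)\ge\tfrac1{10}\quad\text{almost surely.}$$

In this model, the right side of (4.2) has a limit of order $1/K$ as $n\to\infty$, so (4.2) fails for large $K$. The gap in [7] is in Step 5 of its Appendix B.2. After symmetrization, Dudley's bound needs covering numbers for the empirical $L^2$ norm, but only those for the population norm are established there.

**Theorem 4.2 (Corrected oracle inequality).** *Under Assumption 4.1, the bound (4.2) holds with probability at least $1-\delta$ in each of these cases.*

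*(a) The drift $\widehat f$ maximizes $\widehat V_n$ over the finite net $\mathcal F_2\subset\mathcal F$ of Appendix B.1. This net depends on neither the samples nor $g^\star$.*

*(b) The drift $\widehat f$ maximizes $\widehat V_n$ over $\mathcal F$, and (4.1) holds for every $q\ge2$.*

*For an $\varepsilon$-maximizer, add $\varepsilon$ to the bound.*

The condition in (b) holds whenever $\Phi(\cdot,\cdot,u)$ is Lipschitz uniformly in $u$. Appendix B proves both results.

**Remark 4.1 (Rate).** For fixed problem parameters, $\Gamma=\widetilde O(K)$. Choosing $s\asymp K^{m/2}$ and $K\asymp n^{2/(m+6)}$ gives the rate $\widetilde O(n^{-2/(m+6)})$ of [7] in both cases.

## 5 Conclusion

The $1/K$ law needs only an upper bound on the mass of one small ball, and a Gaussian supermartingale supplies it. The finite-sample rate remains valid once the search is discretized or the simulator is stable in higher moments. We have not addressed the dissipative refinement or the policy-gradient formula of [7].

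## References

[1] S. N. Armstrong and M. Trokhimtchouk. Long-time asymptotics for fully nonlinear homogeneous parabolic equations. *Calc. Var. Partial Differential Equations* 38 (2010), 521–540.

[2] S. N. Armstrong and O. Zeitouni. Local asymptotics for controlled martingales. *Ann. Appl. Probab.* 26 (2016), 1467–1494.

[3] M. Hu, F. Wang and G. Zheng. Quasi-continuous random variables and processes under the $G$-expectation framework. *Stochastic Process. Appl.* 126 (2016). arXiv:1410.3207.

[4] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[5] A. Y. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000. arXiv:1301.3878.

[6] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48 (2020), 1875–1897.

[7] V. Vu, R. Xu, J. Zhang and Y. Zhang. Expressivity and statistical trade-offs in diffusion policy learning. arXiv:2607.07967, 2026.

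[8] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018. arXiv:1802.03620.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Variation of constants gives
$$\bar a_T-h(x)=e^{-KT}\bar a_0+\int_0^Te^{-K(T-t)}\sigma(t,\bar a_t,x)\,dB_t.$$
Itô's isometry yields the first claim, and (2.2) yields the second.

For the third, apply (2.1) to the optimal policy $g^\star$, with $W$ the value function of $f_{g^\star}$. By the Bellman equation for $W$, the bracket at state $x$ equals
$$\mathbb E\big[(r+\gamma PW)(x,\bar a_T)-(r+\gamma PW)(x,g^\star(x))\big].$$
This is bounded by $2b$. It tends to zero because $|W|\le b$ and $\bar a_T\to g^\star(x)$ in probability. Dominated convergence completes the proof. ∎

### A.2 Proof of Lemma 3.2

Suppress $x$. Let $(z_t)$ be the deterministic solution of
$$z_t=z-\int_t^Tf(\tau,z_\tau)\,d\tau,\qquad 0\le t\le T.$$
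It exists by Picard iteration, since $f$ is Lipschitz in $a$ and $f(\cdot,0)$ is integrable. Then $Y_t=\bar a_t-z_t$ satisfies
$$dY_t=\beta_t\,dt+\sigma(t,\bar a_t)\,dB_t,\qquad\|\beta_t\|\le K\|Y_t\|,$$
where $\beta_t=f(t,\bar a_t)-f(t,z_t)$. Define
$$u_t=w+\int_t^Te^{-2K(T-\tau)}\lambda(\tau)\,d\tau,\qquad v_t=e^{2K(T-t)}u_t,\qquad M_t=u_t^{-\alpha}e^{-\|Y_t\|^2/(2v_t)}.$$
The functions $u$ and $v$ are positive and absolutely continuous, with $u'/u=-\lambda/v$ and $v'=-2Kv-\lambda$. By Itô's formula, the drift of $M$ is $M_t$ times
$$\frac{2\alpha\lambda(t)-\operatorname{tr}\Sigma_t}{2v_t}+\frac{Y_t^\top\Sigma_tY_t-\lambda(t)\|Y_t\|^2}{2v_t^2}+\frac{-\langle Y_t,\beta_t\rangle-K\|Y_t\|^2}{v_t}.$$
The first two terms are nonpositive by (3.1), and the third by the bound on $\beta_t$. Thus $M$ is a bounded local supermartingale, hence a supermartingale, and
$$w^{-\alpha}\,\mathbb E\,e^{-\|\bar a_T-z\|^2/(2w)}=\mathbb EM_T\le\mathbb EM_0\le u_0^{-\alpha}\,\omega(v_0).$$
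Since $u_0=w+S$ and $v_0=e^{2KT}(w+S)$, this is (3.2). ∎

### A.3 Proof of Theorem 3.3

The function $\omega$ is nondecreasing, and $\omega(v)\to0$ as $v\downarrow0$. Indeed,
$$\omega(v)\le\sup_y\mu_0(B(y,\varepsilon))+e^{-\varepsilon^2/(2v)},$$
and the supremum tends to zero with $\varepsilon$. Otherwise there would be shrinking balls with mass bounded below. Their centers would be bounded by tightness, and any limit point would be an atom.

We may therefore fix $0<\eta\le\min\{1,R,\kappa/4\}$ such that
$$\eta^\alpha\le\frac1{4J},\qquad\omega(4\eta)\le\frac1{4J}.$$
Apply (3.2) with $w=\eta^2/K$.

- If $S\ge\eta/K$, the first factor is at most $\eta^\alpha$.
- If $S<\eta/K$, then $S\ge\kappa(1-e^{-2KT})/(2K)$ forces $e^{2KT}<2$. Hence $e^{2KT}(w+S)\le4\eta$, and the second factor is at most $\omega(4\eta)$.

In both cases, Markov's inequality gives, for every $z$,
$$\mathbb P\big(\|\bar a_T-z\|\le\eta/\sqrt K\big)\le\frac{e^{1/2}}{4J}\le\frac1{2J}.$$
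By a union bound, $\operatorname{dist}(\bar a_T,\mathcal Z)>\eta/\sqrt K$ with probability at least $1/2$. Since $\eta/\sqrt K\le R$, part (i) follows with $c=\eta^2/2$.

For (ii), part (i) with $\mathcal Z=A^\star(x)$ gives $\mathbb E[\Delta(X_j,A_j)\mid X_j]\ge c\nu/K$ for every $j$. Substitute this into (2.2). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.2

The value gap is at most $2b$, so (4.2) holds for any drift unless $b\ge1/K$ and $\mathcal E\le n$. Assume both.

We have $L\ge\max\{e,e^{KT}\}$, and therefore $K\le e^{KT}/T\le Lp_4\le e^\Gamma$. Also $D\le KbD\le e^{2\Gamma}$. The remaining bounds that we use are immediate from the definition of $\Gamma$: we have $\Gamma\ge1$, and each of $n$, $H$, $1+T+\sqrt m$, $(p_1p_4)^{p_2}$ and $L^H$ is at most $e^\Gamma$.

**Step 1: A reference drift.** Let $N=\lceil s^{1/m}\rceil$. The piecewise linear interpolant of $g^\star$ on the standard triangulation of mesh $1/N$ is [8, Section 4.2]
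$$h(x)=\sum_{k\in\{0,\dots,N\}^m}g^\star(k/N)\,\phi(Nx-k),\qquad\phi(y)=\Big(\min_{0\le i,j\le m}(1+y_i-y_j)\Big)_+,$$
where $y_0=0$. Each $h(x)$ is a convex combination of values of $g^\star$ at points within $\sqrt m/N$ of $x$. Each partial derivative of $h$ is a difference quotient of $g^\star$. Hence
$$\|h\|_\infty\le R_0,\qquad\operatorname{Lip}(h)\le\sqrt mL_g,\qquad\|h-g^\star\|_\infty^2\le mL_g^2s^{-2/m}.$$
The sum has at most $3^ms$ terms. Each $\phi(Nx-k)$ is a ReLU network of size polynomial in $m$, with weights $O(N)$. Carrying $a$ through the layers takes $2d$ more units per layer. Thus $f_h\in\mathcal F$ for large $C_0$. By Lemma 3.1 and (2.2), the first three terms of (4.2) bound $V^\star(\rho)-V(f_h)$.

**Step 2: Nets.** Use the weighted norm
$$|f|_*=\sup_{t,a,x}\frac{\|f(t,a,x)\|}{K(1+\|a\|)}.$$
There are at most $p_1^{Cp_1}$ choices for the depth and the positions of the nonzero parameters. Fix one choice. Every weight matrix and bias has norm at most $p_1p_4$, so changing one layer at a time gives
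$$|K\Psi_\theta-K\Psi_{\theta'}|_*\le(1+T+\sqrt m)(p_1p_4)^{Cp_2}\|\theta-\theta'\|_\infty\le e^{C\Gamma}\|\theta-\theta'\|_\infty.$$
Divide each parameter cube into small cells, and keep one member of $\mathcal F$ from each cell that contains one. For $0<\varepsilon\le1$, this gives an $\varepsilon$-net inside $\mathcal F$ with at most $(e^{C\Gamma}/\varepsilon)^{p_1}$ elements.

**Step 3: Stability.** Let $I$ be the indicator that $\|\zeta_j\|>D\sqrt{nH}$ for some $j<H$. Then $\mathbb EI\le1/n$. In this step, replace each such $\zeta_j$ by $0$. Along the resulting trajectory, set
$$G_f=b^{-1}\sum_{j<H}\gamma^jr(X_j^f,A_j^f)\in[-1,1].$$
It differs from $b^{-1}$ times the original return by at most $\gamma^H+2I$. We claim that, whenever (4.1) holds for $q\ge2$,
$$\|G_f-G_g\|_q\le e^{C_*q\Gamma}|f-g|_*,\qquad f,g\in\mathcal F,\tag{B.1}$$
where $C_*\ge0$ has the same dependence as $C$.

Put $\bar K=K+1/T$. Suppose that $dZ_t=\beta_tdt+\varsigma_tdB_t$, and that for some process $\xi_t\ge0$,
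$$\|\beta_t\|\le\bar K(\|Z_t\|+\xi_t),\qquad\|\varsigma_t\|^2\le C\bar K(\|Z_t\|+\xi_t)^2.$$
By Itô's formula, the drift of $\|Z_t\|^q$ is at most $Cq^2\bar K(\|Z_t\|^q+\xi_t^q)$. Since $e^{\bar KT}\le L^2$, stopping and Gronwall's inequality give
$$\sup_{t\le T}\|Z_t\|_q\le L^{Cq}\Big(\|Z_0\|_q+\sup_{t\le T}\|\xi_t\|_q\Big).\tag{B.2}$$

First take $Z=\bar a^g$, the action process of $g$ at step $j<H$, with $\xi_t=D$. This is allowed because $K\ell_1\le D/T$ and $d\Lambda\le D^2/T$. We obtain $\|\bar a_t^g\|_q\le e^{Cq\Gamma}$.

Next take $Z=\bar a^f-\bar a^g$, with
$$\xi_t=L\|X_j^f-X_j^g\|+|f-g|_*(1+\|\bar a^g_t\|).$$
This is allowed because $K\ell_2/\bar K\le\ell_2\sqrt{KT}\le L$ and $\bar K\ge1$. We obtain
$$\|A_j^f-A_j^g\|_q\le L^{Cq}\|X_j^f-X_j^g\|_q+e^{Cq\Gamma}|f-g|_*.$$
By (4.1) and the independence of $U_j$, the norm $\|X_{j+1}^f-X_{j+1}^g\|_q$ obeys the same bound with a larger $C$. Iterate at most $H$ times from $X_0^f=X_0^g$. Since $L^H\le e^\Gamma$, $1/b\le e^\Gamma$ and $r$ is Lipschitz, (B.1) follows.

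**Step 4: Uniform deviation.** For $q=2,4,8,\dots$, let $\mathcal F_q$ be the net of radius $e^{-(C_*+2)q\Gamma}$ from Step 2. Then $\log|\mathcal F_q|\le C'q\mathcal E$ for a constant $C'$. Write $\mathbb E_n$ for the sample average. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$\mathbb E_nI+\max_{f\in\mathcal F_2}|(\mathbb E_n-\mathbb E)G_f|\le C\sqrt{\mathcal E/n}.$$
On this event, every $f\in\mathcal F_2$ satisfies
$$|\widehat V_n(f)-V(f)|\le Cb\sqrt{\mathcal E/n}.\tag{B.3}$$
By (B.1) with $q=2$, some $g\in\mathcal F_2$ has $|V(g)-V(f_h)|\le Cb/\sqrt n$. Since $\widehat V_n(\widehat f)\ge\widehat V_n(g)$, Step 1 and (B.3) prove (a).

For (b), link each $f\in\mathcal F_{2q}$ to a nearest $f'\in\mathcal F_q$. By (B.1), $\|G_f-G_{f'}\|_q\le e^{-2q\Gamma}$. Call a sample *exceptional* for this link if $|G_f-G_{f'}|>e^{-q\Gamma}$. By Markov's inequality, this has probability at most $e^{-q^2\Gamma}$. The probability of at least $k>0$ exceptional samples is therefore at most
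$$(ne^{-q^2\Gamma})^{\lceil k\rceil}\le e^{-kq^2/2}.$$
Take $k=(4C'+2)\mathcal E/q$. A union bound over all links and levels costs at most $\sum_qe^{-q\mathcal E}\le\delta/2$. Outside that event, every link satisfies
$$|(\mathbb E_n-\mathbb E)(G_f-G_{f'})|\le2e^{-q\Gamma}+\frac{C\mathcal E}{qn}.$$
Summed over $q=2,4,8,\dots$, these errors are at most $C\mathcal E/n$. Following the links down to $\mathcal F_2$ bounds $|(\mathbb E_n-\mathbb E)G_f|$ by $C\sqrt{\mathcal E/n}$ on the dense set $\bigcup_q\mathcal F_q$.

By the $L^2$ continuity in (B.1), this bound, and hence (B.3), holds almost surely on the same event for each fixed $f\in\mathcal F$. Separability makes (B.3) simultaneous in $f$. Comparing $\widehat f$ with $f_h$ proves (b). In either case, an $\varepsilon$-maximizer loses a further $\varepsilon$ in the comparison. ∎

### B.2 Proof of Proposition 4.1

**Step 1: The model.** Let $(y_k)_{k\ge1}$ be dense in the torus $\mathbb R^3/\mathbb Z^3$. Define
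$$\psi_k(y)=\min\big\{1,(2-10^k\operatorname{dist}(y,y_k))_+\big\},\qquad\psi=\sup_k\psi_k.$$
Then $\psi=1$ on a dense open set, while $\bar\psi:=\int\psi<1/4$. Moreover $\|\nabla\psi_k\|_{L^2}\le6\cdot10^{-k/2}$. For $U$ uniform on the torus, it follows that
$$\|\psi(a+U)-\psi(a'+U)\|_2\le\sum_k\|\nabla\psi_k\|_{L^2}\|a-a'\|\le3\|a-a'\|.$$
Such a $U$ is a measurable function of one uniform variable on $[0,1]$.

Take $m=1$, $d=3$, $T=1$, $\gamma=1/2$, $\sigma$ the identity, $\mu_0$ standard Gaussian and $\rho=\delta_0$. With $\chi(a)=\|a\|^2\wedge1$, set
$$\Phi(x,a,U)=\chi(a)\psi(a+U),\qquad r(x,a)=x-\chi(a)/4.$$
For $W(x)=x$, the bracket in (2.1) is $(1/4-\bar\psi/2)\chi(a)$. Hence $V^\star(x)=x$, $g^\star=0$ and $\chi/8\le\Delta\le\chi/4$. Assumption 4.1 holds with $R_0=3$ and $L_g=0$. By (2.2),
$$V^\star(\rho)-V(f)\ge\tfrac18\,\mathbb E\chi(A_0^f).\tag{B.4}$$
Collecting the terms of the empirical return gives
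$$\widehat V_n(f)=\tfrac14\,\mathbb E_n\sum_{j\ge0}2^{-j}\chi(A_j^f)\big(2\psi(A_j^f+U_j)-1\big)\le\tfrac14\big(1+\mathbb E_n\chi(A_0^f)\big).\tag{B.5}$$

**Step 2: Overfitting.** The class $\mathcal F$ contains the drift $K(\theta-a)$ whenever $\|\theta\|\le3$. Its actions are $(1-e^{-K})\theta+Z_j$, where the centered Gaussians $Z_j$ do not depend on $\theta$ and have variance $O(1/K)$. Fix $\theta_0$ of norm $2$, and take $K$ so large that
$$\mathbb E\chi\big((1-e^{-K})\theta_0+Z_0\big)\ge0.9.$$

Given the samples, each value of $\psi$ in (B.5) equals $1$ on a dense open set of $\theta$. Finite intersections of such sets are dense. We can thus choose $\theta_k\to\theta_0$ so that these values equal $1$ for all $n$ samples and all $j\le k$. Consequently,
$$\sup_{\mathcal F}\widehat V_n\ge\tfrac14\,\mathbb E_n\sum_{j\ge0}2^{-j}\chi\big((1-e^{-K})\theta_0+Z_j\big).$$
By the strong law, the right side has a limit of at least $0.45$. By (B.5), $\liminf_n\mathbb E_n\chi(A_0^{\widehat f_n})\ge0.8$ almost surely.

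**Step 3: The first action generalizes.** The noise is additive and $X_0=0$. Gronwall's inequality therefore gives, path by path,
$$\|A_0^f-A_0^g\|\le C_{K,\ell_1}\Big(1+\|\zeta_0\|+\sup_{t\le1}\|B_{0,t}\|\Big)|f-g|_*.$$
The random factor is integrable, and $\mathcal F$ has finite $\varepsilon$-nets by Step 2 of Appendix B.1. Apply the strong law to this factor and on each net, and let $\varepsilon\downarrow0$ along a sequence. This gives
$$\sup_{f\in\mathcal F}|(\mathbb E_n-\mathbb E)\chi(A_0^f)|\to0\quad\text{almost surely.}$$
With Step 2 and (B.4), the lower limit of the value gap is at least $0.8/8=1/10$. ∎

The points $\theta_k$ can be chosen rational. The example therefore persists on the countable subclass with rational weights, and it is not an artifact of null sets.
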